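\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Solvability and Optimal Accuracy of Path-wise Control of Nonlinear Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the local practical feedback linearisation of smooth single-input single-output It\^o systems with stochastic relative degree $r$. As the sampling period $\eps$ tends to zero, the closed loop must converge in probability, locally uniformly in time, to an ideal process with linear and noise-free input-output dynamics. Mellone and Scarciotti obtained convergence at each fixed time, without a rate, when the noise is persistently exciting and the input is absent from the diffusion. We drop both hypotheses and prove that the problem is solvable if and only if three algebraic identities hold. It is then solved by a dead-beat controller which uses exact samples of the state and no impulses. If the external input does not depend on the internal state, the uniform output error, divided by $\eps^{r-1/2}\sqrt{\log(1/\eps)}$, converges in probability to an explicit limit. No sampled-data controller with the same ideal process achieves a smaller one. For a class of normal forms which violate the identities through a control-dependent noise of small intensity $\mu$, the best local accuracy of causal controllers is $\mu^{2r-1}$, up to a logarithmic factor. We conclude with a tracking estimate and an example.
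\end{abstract}

\section{Introduction}
The relative degree and the associated normal form reduce many nonlinear control problems to the control of a chain of integrators. For deterministic systems, feedback linearisation goes back to \cite{Brockett,JR} and is treated systematically in \cite{Isidori}. For stochastic systems, canonical forms and linearising transformations were studied in, \emph{e.g.}, \cite{Pan,Sladecek}. In these works the transformed dynamics is still driven by the noise.

Path-wise control asks for more, namely that the output follow a prescribed signal along each realisation of the noise. It was developed by Mellone and Scarciotti for linear systems in \cite{MSlin} and for nonlinear systems in \cite{MS}, see also \cite{Thesis}. In \cite{MS} they define a stochastic relative degree and an \emph{idealistic} linearising control, which feeds back the white noise. They approximate it by a hybrid controller which estimates the Brownian increments from samples of the state and cancels their effect by impulses. Their main result \cite[Theorem 2]{MS} states that, at each fixed time, the state converges in probability to the idealistic one as the sampling period $\eps$ tends to zero. It assumes that the noise is scalar and persistently exciting and that the input does not enter the diffusion. Section V-C of \cite{MS} describes why the design breaks down without the last assumption. To our knowledge, it has remained open whether some other controller succeeds in that case, and what accuracy can be attained with a given $\eps$.

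In this paper we answer both questions, locally, for smooth single-input single-output systems with stochastic relative degree $r$, any number of Brownian motions, exact state measurements and unconstrained inputs. We use the version of the problem in which the convergence is uniform in time. The contributions are the following.
1) The problem is solvable if and only if an algebraic \emph{noise compatibility} condition holds (Theorem~\ref{th:iff}). The condition is necessary even for controllers which observe the whole past of the noise in continuous time.
2) Under this condition a controller without impulses and without any excitation hypothesis gives a uniform state error of at most $\eps^{1/2-\delta}$, for any $\delta>0$, outside an event whose probability decays faster than every power of $\eps$ (Theorem~\ref{th:suff}).
3) If the external input does not depend on the internal state, its uniform output error is, in probability,
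\[
\big(\Gamma+o(1)\big)\,\frac{\eps^{r-1/2}\sqrt{2\log(1/\eps)}}{(r-1)!\sqrt{2r-1}},
\]
where $\Gamma$ is the largest intensity of the noise in $y^{(r)}$ along the ideal path. No sampled-data controller with the same limit process, impulsive or not, has a smaller leading term (Theorem~\ref{th:opt}). In an example with $r=2$ the controller of \cite{MS} has an error of order $\eps^{1/2}$.
4) If $y^{(r)}$ is noisy and a weak control-dependent noise of intensity $\mu$ acts on the internal dynamics, the best short-time accuracy is $\mu^{2r-1}$ up to a logarithmic factor (Theorem~\ref{th:floor}).

Several ingredients come from earlier work. The problem, the relative degree and the idea of compensating for the noise \emph{a posteriori} are from \cite{MS}. Shaping the input between samples is the generalised hold of \cite{Kabamba}. That the prediction error limits the accuracy is the principle of minimum variance control \cite{Astrom}. The factor $\sqrt{\log(1/\eps)}$ arises as in L\'evy's modulus of continuity and in the optimal uniform approximation of stochastic differential equations \cite{HMR,MG}. Trade-offs between effort and accuracy in the tracking of stochastic targets are studied in \cite{CRT,NV}, and it is well known that multiplicative noise can limit what feedback achieves \cite{AKG,DPRZ}. Finally, \cite{Sun} proves high-probability stability when a fixed stabilising feedback is sampled fast. Here, instead, the gain must diverge as $\eps\to0$.

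Section~\ref{sec:prel} fixes the setting and Section~\ref{sec:nf} derives the normal form. Section~\ref{sec:lin} presents the controller and proves its optimality. Section~\ref{sec:diff} characterises solvability. Output tracking, an example and concluding comments follow in Sections~\ref{sec:track} to \ref{sec:concl}. Two auxiliary lemmas are proved in the Appendix.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean or Frobenius norm, $\partial\phi$ and $\partial^2\phi$ for the Jacobian and the Hessian, and $s\wedge t=\min\{s,t\}$. The process $\W_t$ is a $d$-dimensional Brownian motion with respect to a filtration $(\F_t)$ satisfying the usual conditions. For a compact set $K$ containing the initial state, $\tau_K$ is the infimum of the times at which the state is outside $K$. We set $t_k=k\eps$ and $\lambda=\log(1/\eps)$, and $\eps$ is always assumed sufficiently small. A family of events is \emph{negligible} if its probability is $O(\eps^\nu)$ for every $\nu>0$. The letters $c$ and $C$ denote positive deterministic constants, independent of $\eps$ and $k$, which may change between lines.

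\section{Preliminaries}\label{sec:prel}
This section recalls the stochastic relative degree and specifies the controls that we allow. Consider the It\^o system
\begin{equation}\label{eq:sys}
\begin{aligned}
dx_t&=(f(x_t)+g(x_t)u_t)dt+(l(x_t)+m(x_t)u_t)d\W_t,\\
y_t&=h(x_t),
\end{aligned}
\end{equation}
where $x_t\in\R^n$, $u_t,y_t\in\R$, all mappings are smooth, and $l,m$ are $n\times d$ matrices with columns $l_j,m_j$. The initial state is deterministic. Solutions are considered until they leave the open set under study.

A control is \emph{causal} if it is progressively measurable and has locally square-integrable paths. It is \emph{sampled-data} if, in addition, its restriction to $[t_k,t_{k+1})$ is $\F_{t_k}$-measurable for every $k$. Thus it may have any shape between samples and may use the whole history up to $t_k$.

For a smooth scalar function $\phi$, It\^o's formula reads
\[
d\phi=(\mathcal S\phi+\mathcal A\phi\,u+\mathcal G\phi\,u^2)dt+\partial\phi\,(l+mu)d\W_t,
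\]
where
\begin{gather*}
\mathcal S\phi=\partial\phi\,f+\tfrac12\tr(l^\top\partial^2\phi\,l),\qquad
\mathcal G\phi=\tfrac12\tr(m^\top\partial^2\phi\,m),\\
\mathcal A\phi=\partial\phi\,g+\tr(l^\top\partial^2\phi\,m).
\end{gather*}
Let $\phi_1=h$ and $\phi_{i+1}=\mathcal S\phi_i$. The next definition is that of \cite{MS}, written for $d$ Brownian motions.

\begin{definition}
(Stochastic Relative Degree) The \emph{stochastic relative degree} of \eqref{eq:sys} at $\bar x$ is $r$ if the following hold.

(ND) $\partial\phi_i\,l=0$ and $\partial\phi_i\,m=0$ near $\bar x$, for all $i<r$.

(CD) $\mathcal A\phi_i=0$ and $\mathcal G\phi_i=0$ near $\bar x$, for all $i<r$.

(RD) One of $\mathcal A\phi_r$, $\mathcal G\phi_r$, $\partial\phi_r\,m$ is nonzero at $\bar x$.
\end{definition}

In this case the variables $\zeta_i=\phi_i(x)$ satisfy $y=\zeta_1$ and
\begin{equation}\label{eq:chain}
\begin{aligned}
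d\zeta_i&=\zeta_{i+1}dt,\qquad i<r,\\
d\zeta_r&=(c_d+bu+au^2)dt+(c_s+b_su)d\W_t,
\end{aligned}
\end{equation}
with $c_d=\mathcal S\phi_r$, $b=\mathcal A\phi_r$, $a=\mathcal G\phi_r$, $c_s=\partial\phi_r\,l$ and $b_s=\partial\phi_r\,m$. We set $\zeta=(\zeta_1,\dots,\zeta_r)$ and denote by $(A,B)$ the pair which describes a chain of $r$ integrators.

\section{Noise Compatibility and Normal Form}\label{sec:nf}
We now introduce the condition that decides solvability and show that it yields a normal form.

\begin{definition}
(Noise Compatibility) A system \eqref{eq:sys} with stochastic relative degree $r$ at $\bar x$ is \emph{noise compatible} at $\bar x$ if, for all $x$ near $\bar x$,
\begin{equation}\label{eq:NC}
a(x)=0,\qquad b_s(x)=0,\qquad |c_s(x)|\,|m(x)|=0.\tag{NC}
\end{equation}
\end{definition}

The first two identities say that the control-dependent noise does not act on $\zeta_r$. The third says that the input injects no noise into any state at the points where there is noise to be cancelled. All three hold if $m\equiv0$.

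\begin{proposition}\label{pr:nf}
Let \eqref{eq:sys} be noise compatible at $\bar x$. Then there are coordinates $z=(\zeta,\eta)=\Phi(x)$ on an open neighbourhood $U$ of $\bar x$ in which
\begin{equation}\label{eq:nf}
\begin{aligned}
d\zeta&=A\zeta\,dt+B\big[(c_d+bu)dt+c_s\,d\W_t\big],\\
d\eta&=(p_d+q_du+q_au^2)dt+(p_s+q_su)d\W_t.
\end{aligned}
\end{equation}
The coefficients are smooth functions of $z$, the function $b$ has no zeros, and $q=(q_d,q_a,q_s)$ vanishes on $\{c_s\ne0\}$.
\end{proposition}
\begin{proof}
Set $f_S=f-\frac12\sum_j(\partial l_j)l_j$ and $g_S=g-\sum_j(\partial m_j)l_j$. As in \cite[Lemma 1]{MS}, differentiating $\partial\phi_i\,l_j=0$ along $l_j$ gives $\phi_{i+1}=\partial\phi_i\,f_S$ for $i<r$. Since $b_s=0$, we have $\partial\phi_i\,m_j=0$ for all $i\le r$. Differentiating this along $l_j$ gives $\mathcal A\phi_i=\partial\phi_i\,g_S$. Moreover, (RD) and \eqref{eq:NC} imply $b(\bar x)\neq0$.

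Hence the deterministic system $(f_S,g_S,h)$ has relative degree $r$ at $\bar x$. By \cite[Proposition 4.1.3]{Isidori}, $\phi_1,\dots,\phi_r$ can be completed to local coordinates by functions $\eta$ such that $\partial\eta\,g_S=0$. It\^o's formula gives \eqref{eq:nf}. On the open set $\{c_s\neq0\}$ the matrix $m$ vanishes identically, so that $g_S=g$ and $q=0$ there.
\end{proof}

\begin{remark}
If $r=n$, then \eqref{eq:NC} is equivalent to $m\equiv0$ near $\bar x$, because it implies that $\partial\Phi\,m=0$ with $\partial\Phi$ invertible. For real analytic systems, \eqref{eq:NC} holds if and only if either $m\equiv0$ or $a$, $b_s$ and $c_s$ all vanish identically.
\end{remark}

\section{Practical Linearisation via Sampled State Feedback}\label{sec:lin}
In this section we state the problem, solve it under \eqref{eq:NC} and determine the optimal accuracy. An \emph{external input} is a measurable function $v(t,z)$ on $[0,\infty)\times\R^n$ which is Lipschitz in $z$, uniformly in $t$, and such that $v(\cdot,0)$ is bounded.

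\begin{problem}\label{pb}
(Uniform Practical Feedback Linearisation) Let \eqref{eq:sys} have stochastic relative degree $r$ at $\bar x$. Complete $\zeta$ to coordinates $z=(\zeta,\eta)=\Phi(x)$ on an open neighbourhood $U$ of $\bar x$ and, for every $z_0\in\Phi(U)$ and every external input $v$, find the following.
\begin{enumerate}
\item An It\^o process $z^{lin}_t$, starting at $z_0$ and defined until it leaves $\Phi(U)$, whose drift and diffusion coefficients are bounded while it stays in any compact subset, and such that $\dot\zeta^{lin}_t=A\zeta^{lin}_t+Bv(t,z_t^{lin})$.
\item Sampled-data controls, indexed by $\eps$, such that
\begin{equation}\label{eq:conv}
\sup_{t\le\tau}|z_t-z_t^{lin}|\to0\quad\text{in probability as }\eps\to0
\end{equation}
for every $T>0$ and every compact neighbourhood $K\subset\Phi(U)$ of $z_0$, where $\tau=T\wedge\inf\{t:z^{lin}_t\notin K\}$.
\end{enumerate}
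\end{problem}

The supremum is taken to be infinite if $z_t$ leaves $\Phi(U)$ by time $\tau$. In the rest of this section the system is in the form \eqref{eq:nf}, with the properties listed in Proposition~\ref{pr:nf}. We set
\[
\alpha(t,z)=\frac{v(t,z)-c_d(z)}{b(z)}
\]
and define the \emph{ideal process} by
\begin{equation}\label{eq:ideal}
\begin{aligned}
d\zeta^{lin}&=(A\zeta^{lin}+Bv)dt,\\
d\eta^{lin}&=(p_d+q_d\alpha+q_a\alpha^2)dt+(p_s+q_s\alpha)d\W_t,
\end{aligned}
\end{equation}
with all functions evaluated at $(t,z_t^{lin})$, and $y^{lin}=\zeta_1^{lin}$. For $m\equiv0$ and $d=1$ this is the idealistic closed loop of \cite{MS}, and Problem~\ref{pb} is \cite[Problem 2]{MS} with uniform convergence and with the localisation made explicit.

\subsection{Dead-beat control law}
Cancelling an estimate of each Brownian increment leaves residuals which add up over time. We therefore measure the deviation from a noise-free model and remove all of it at the start of each sampling interval. For $t\in[t_k,t_{k+1})$ the model is
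\[
\dot\chi_t=A\chi_t+Bv_t,\qquad v_t=v(t,\chi_t,\eta_{t_k}),\qquad \chi_0=\zeta_0,
\]
and the deviation is $e=\zeta-\chi$. Let $\vartheta(s)=(1-s^r)^r$ on $[0,1]$ and $\vartheta(s)=0$ for $s>1$, and define
\[
\pi_k(t)=\vartheta\Big(\frac{\lambda(t-t_k)}{\eps}\Big)\sum_{i=1}^r e_i(t_k)\frac{(t-t_k)^{i-1}}{(i-1)!}.
\]
Then $\pi_k^{(r-1)}$ is Lipschitz, $\pi_k^{(i-1)}(t_k)=e_i(t_k)$ for $i\le r$, and $\pi_k(t)=0$ for $t\ge t_k+\eps/\lambda$. On $[t_k,t_{k+1})$ we apply
\begin{equation}\label{eq:u}
u_t=\frac{v_t-c_d(z_{t_k})+w_t}{b(z_{t_k})},\qquad w_t=\pi_k^{(r)}(t).
\end{equation}
This is a sampled-data control, and it does not use $c_s$. To analyse it we set
\[
\rho=\lambda^{r+1}\sqrt\eps,\qquad E_k=\max_{i\le r}\eps^{i-r}|e_i(t_k)|.
\]

\begin{lemma}\label{le:key}
Apply \eqref{eq:u} to \eqref{eq:nf}. Let $K\subset\Phi(U)$ be compact, $z_0\in K$ and $\nu>0$. There is a stopping time $\sigma\le\tau_K\wedge\eps^{-\nu}$, with equality outside a negligible event, such that the following hold almost surely for $t\in[t_k,t_{k+1})$, $t\le\sigma$.
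\begin{enumerate}
\item[(a)] $|z_t-z_{t_k}|\le\rho$, $E_k\le C\lambda\sqrt\eps$, $|u_t|\le C\rho/\eps$ and
\begin{equation}\label{eq:ei}
|e_i(t)|\le C\lambda^i\eps^{r-i+1/2},\qquad i\le r.
\end{equation}
\item[(b)] The drift and diffusion coefficients of $\eta_t$ differ by at most $C\lambda^{5r+3}\sqrt\eps$ from those obtained with $\alpha(t,z_t)$ in place of $u_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M_t=\int_0^tc_s(z_s)d\W_s$ and $C_0=1+\max_K|c_s|$. Define $\sigma$ as the minimum of $\tau_K$, $\eps^{-\nu}$ and the first time $t$ at which one of the equalities
\begin{equation}\label{eq:stop}
|e(t)|=1,\quad |z_t-z_{t_k}|=\rho,\quad |M_t-M_{t_k}|=C_0\lambda\sqrt\eps
\end{equation}
holds, $k$ being such that $t\in(t_k,t_{k+1}]$. All times in Steps 1 and 2 are at most $\sigma$. In particular, $\chi_t$ and $v_t$ are bounded.

\emph{Step 1: proof of (a).} By the Leibniz rule,
\begin{equation}\label{eq:pi}
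|\pi_k^{(j)}(t)|\le C\lambda^j\eps^{r-1-j}E_k,\qquad 0\le j\le r.
\end{equation}
The deviation satisfies $de=Ae\,dt+B[(w_t+D_t)dt+dM_t]$, where
\[
D_t=c_d(z_t)-c_d(z_{t_k})+(b(z_t)-b(z_{t_k}))u_t.
\]
Thus $|D_t|\le C\rho(1+\lambda^rE_k/\eps)$ and, on $[t_k,t_{k+1}]$,
\begin{equation}\label{eq:voc}
e_i(t)=\pi_k^{(i-1)}(t)+\int_{t_k}^t\frac{(t-s)^{r-i}}{(r-i)!}(D_sds+dM_s).
\end{equation}
The first term vanishes at $t_{k+1}$. Let $M_k^*$ be the maximum of $|M_t-M_{t_k}|$ on $[t_k,t_{k+1}]$. Using \eqref{eq:kernel} in the Appendix we obtain
\begin{equation}\label{eq:rec}
E_{k+1}\le C\rho(\eps+\lambda^rE_k)+M_k^*.
\end{equation}
Since $E_0=0$, $M_k^*\le C_0\lambda\sqrt\eps$ and $\rho\lambda^r\to0$, induction gives $E_k\le2C_0\lambda\sqrt\eps$. Now \eqref{eq:pi} gives $|w_t|+|u_t|\le C\rho/\eps$, and \eqref{eq:voc} gives \eqref{eq:ei}.

\emph{Step 2: proof of (b).} We claim that
\begin{equation}\label{eq:qw}
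|q(z_t)|\,(|w_t|+w_t^2)\le C\lambda^{5r+3}\sqrt\eps.
\end{equation}
On the open set $\{c_s\ne0\}$ the mapping $q$ vanishes with all its derivatives. By Taylor's theorem, $|q(z)|\le C|z-z'|^4$ whenever $z,z'\in K$ and $c_s(z')\ne0$.

Suppose first that $c_s(z_s)\neq0$ for some $s\ge0$ in $[t_k-2\eps,t_k]$. Then $|z_t-z_s|\le4\rho$, so the left side of \eqref{eq:qw} is at most $C\rho^6/\eps^2\le\sqrt\eps$.

Otherwise the quadratic variation of $M$, and hence $M$, is constant on that time interval. Two applications of \eqref{eq:rec} give $E_{k-1}\le C\rho^2$ and $E_k\le C\lambda^r\rho^3$. The last bound also holds for $k\le1$, as $E_0=0$. Then $|w_t|\le C\lambda^{2r}\rho^3/\eps=C\lambda^{5r+3}\sqrt\eps$, which proves \eqref{eq:qw}.

By (a), $u_t=\alpha(t,z_t)+w_t/b(z_{t_k})+O(\rho)$. Therefore
\[
|u_t-\alpha(t,z_t)|+|u_t^2-\alpha(t,z_t)^2|\le C(\rho+|w_t|+w_t^2),
\]
and (b) follows from \eqref{eq:qw}.

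\emph{Step 3: the stopping time.} If $\sigma<\tau_K\wedge\eps^{-\nu}$, then one of the equalities \eqref{eq:stop} holds at $\sigma$. The first is excluded by \eqref{eq:ei}. The third holds only on a negligible event, by \eqref{eq:exp} in the Appendix and a union bound. As for the second, \eqref{eq:ei} gives
\[
|\zeta_t-\zeta_{t_k}|\le|e(t)|+|e(t_k)|+C\eps\le C\rho/\lambda.
\]
By (b), the process $\eta_{t\wedge\sigma}$ has bounded coefficients. By Lemma~\ref{le:mart}, outside a negligible event its increments within the sampling intervals are at most $C\lambda\sqrt\eps\le C\rho/\lambda$. This excludes the second equality, because $\lambda\to\infty$.
\end{proof}

\begin{theorem}\label{th:suff}
Let \eqref{eq:sys} be noise compatible at $\bar x$. Then \eqref{eq:ideal} and \eqref{eq:u} solve Problem~\ref{pb}. More precisely, for every $\delta\in(0,1/2)$, outside a negligible event,
\begin{equation}\label{eq:rate}
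\sup_{t\le\tau}|z_t-z^{lin}_t|\le\eps^{1/2-\delta}.
\end{equation}
If $v$ does not depend on $\eta$, then outside a negligible event also
\[
\sup_{t\le\tau}|\zeta_i(t)-\zeta_i^{lin}(t)|\le C\lambda^i\eps^{r-i+1/2},\qquad i\le r.
\]
\end{theorem}
\begin{proof}
Let $K'\subset\Phi(U)$ be a compact set containing $K$ in its interior, and let $\sigma$ be given by Lemma~\ref{le:key} for $K'$ and $\nu=1$. Let $\Delta$ be the process $(\chi-\zeta^{lin},\eta-\eta^{lin})$ stopped at $\sigma\wedge\tau$. Up to that time $|z-z^{lin}|\le|\Delta|+\rho$. The coefficients of \eqref{eq:ideal} are Lipschitz on $K'$. Hence, by Lemma~\ref{le:key}, those of $\Delta$ are bounded by $C(|\Delta_t|+\lambda^{5r+3}\sqrt\eps)$. The Burkholder--Davis--Gundy and Gronwall inequalities give
\[
\E\sup_{t\le T}|\Delta_t|^j\le C_j(\lambda^{5r+3}\sqrt\eps)^j
\]
for every $j\geq2$. By Markov's inequality, the bound \eqref{eq:rate} holds up to $\sigma\wedge\tau$ outside a negligible event. In that case $z_{\sigma\wedge\tau}$ is interior to $K'$. Since $\sigma=\tau_{K'}\wedge\eps^{-1}$ outside a negligible event, $\{\sigma\le\tau\}$ is negligible. This proves \eqref{eq:rate}. If $v$ does not depend on $\eta$, then $\chi=\zeta^{lin}$, and the last claim is \eqref{eq:ei}.
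\end{proof}

\begin{remark}
If $z^{lin}$ never leaves $\Phi(U)$, then letting $K$ increase gives \eqref{eq:conv} with $T$ in place of $\tau$. This contains the fixed-time convergence required in \cite{MS}.
\end{remark}

\subsection{Optimal accuracy}
We now compare \eqref{eq:u} with the other sampled-data controllers. To include the impulses of \cite{MS}, we also allow these to \emph{reset} the state at each $t_k$ to any $\F_{t_k}$-measurable value. Define
\[
\kappa_r=\frac1{(r-1)!\sqrt{2r-1}},\qquad \omega_\eps=\kappa_r\,\eps^{r-1/2}\sqrt{2\lambda}.
\]
The next lemma requires no bound on the input. For this reason its proof uses coordinates in which the input acts by translation.

\begin{lemma}\label{le:low}
Let $x^*\in U$ and $0<\gamma<|c_s(x^*)|$. There is an open neighbourhood $V$ of $x^*$ such that, for every compact time interval $I$ of positive length and every continuous deterministic $y_R$,
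\[
\PP\big(x_t\in V\text{ and }|y_t-y_R(t)|\le\gamma\omega_\eps\text{ for all }t\in I\big)\to0
\]
as $\eps\to0$, uniformly over sampled-data controls with resets.
\end{lemma}
\begin{proof}
Fix $\gamma<\gamma_1<\gamma_2<|c_s(x^*)|$. Near $x^*$ we have $m=0$ and $\partial\phi_r\,g=b\ne0$. By the flow-box theorem there are coordinates $\psi$, centred at $x^*$, in which $g$ is a constant vector $g_0$. Then
\[
d\psi=(F(\psi)+g_0u)dt+L(\psi)d\W_t,\qquad\zeta_r=Z(\psi),
\]
with $F,L,Z$ smooth and $\partial Z(0)L(0)=c_s(x^*)$. Let $\mathbf n=c_s(x^*)^\top/|c_s(x^*)|$. Choose $R>0$ such that the ball $\mathcal B=\{|\psi|\le2R\}$ lies in the chart and
\begin{equation}\label{eq:pos}
\partial Z(\psi)L(\psi')\mathbf n\ge\gamma_2\qquad\text{for all }\psi,\psi'\in\mathcal B.
\end{equation}
Let $V=\{|\psi|<R\}$ and call $\Omega_0$ the event in the statement.

On each $[t_k,t_{k+1}]\subset I$ let $\hat\psi_t$ be the projection onto $\mathcal B$ of $\psi_{t_k}+g_0\int_{t_k}^tu_sds$, where $\psi_{t_k}$ is the value after the reset. If that value is not in $V$, set $\hat\psi_t=0$. This path is $\F_{t_k}$-measurable. The expansions below hold on $\Omega_0$ outside a negligible event, with bounds that do not depend on the control.

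Apply Lemma~\ref{le:mart} to the coefficients $F(\psi_t)$ and $L(\psi_t)$, replaced by zero when $x_t\notin V$. It shows that the projection is inactive and that $|\psi_t-\hat\psi_t|\le C\lambda\sqrt\eps$ on $[t_k,t_{k+1})$. Apply it again to $L(\psi_t)-L(\hat\psi_t)$, replaced by zero when $x_t\notin V$ or the last bound fails. This gives
\[
\psi_t-\hat\psi_t=\int_{t_k}^tL(\hat\psi_s)d\W_s+O(\lambda^2\eps).
\]
By Taylor's theorem,
\[
\zeta_r(t)=Z(\hat\psi_t)+\partial Z(\hat\psi_t)\int_{t_k}^tL(\hat\psi_s)d\W_s+O(\lambda^2\eps).
\]
Integrating $r-1$ times and exchanging the integrals, we find that the left limit of $y$ at $t_{k+1}$ is $Y_k+N_k+O(\lambda^2\eps^r)$. Here $Y_k$ is $\F_{t_k}$-measurable and $N_k=\int_{t_k}^{t_{k+1}}H_k(s)d\W_s$, with
\[
H_k(s)=\int_s^{t_{k+1}}\frac{(t_{k+1}-t)^{r-2}}{(r-2)!}\,\partial Z(\hat\psi_t)L(\hat\psi_s)\,dt
\]
if $r\ge2$, and $H_k(s)=\partial Z(\hat\psi_{t_{k+1}})L(\hat\psi_s)$ if $r=1$.

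By \eqref{eq:pos}, $H_k(s)\mathbf n\ge\gamma_2(t_{k+1}-s)^{r-1}/(r-1)!$ on the whole probability space. Since $H_k$ is $\F_{t_k}$-measurable, $N_k$ is conditionally a centred Gaussian variable with standard deviation at least $\gamma_2\kappa_r\eps^{r-1/2}$. Consider the $\F_{t_{k+1}}$-measurable event
\[
\Lambda_k=\{|Y_k+N_k-y_R(t_{k+1})|\le\gamma_1\omega_\eps\}.
\]
Among intervals of a given length, the centred one has the largest Gaussian measure. Thus, for a standard normal variable $X$ and small $\eps$,
\[
\PP(\Lambda_k\mid\F_{t_k})\le\PP\Big(|X|\le\frac{\gamma_1}{\gamma_2}\sqrt{2\lambda}\Big)\le1-\eps^{\gamma_1/\gamma_2},
\]
because the tail probability is $\eps^{(\gamma_1/\gamma_2)^2+o(1)}$. As $\lambda^2\eps^r=o(\omega_\eps)$, the event $\Omega_0$ is contained in $\bigcap_k\Lambda_k$ up to a negligible event. This intersection has probability at most $(1-\eps^{\gamma_1/\gamma_2})^{|I|/\eps-2}$, which tends to zero.
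\end{proof}

\begin{theorem}\label{th:opt}
Let \eqref{eq:sys} be noise compatible at $\bar x$, let $v$ be independent of $\eta$, and let $z^{lin}$ be given by \eqref{eq:ideal}. Set
\[
J_\eps=\sup_{t\le\tau}|y_t-y_t^{lin}|,\qquad\Gamma=\max_{t\le\tau}|c_s(z_t^{lin})|.
\]
\begin{enumerate}
\item[(i)] Every family of sampled-data controls with resets which satisfies \eqref{eq:conv} has $\PP(J_\eps\ge(\Gamma-\delta)\omega_\eps)\to1$ for all $\delta>0$.
\item[(ii)] Under the control \eqref{eq:u}, $J_\eps/\omega_\eps\to\Gamma$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We identify $x$ with $\Phi(x)$. At each point $x^*$ of the compact set $K\cap\{|c_s|\ge\delta\}$ apply Lemma~\ref{le:low} with $\gamma=|c_s(x^*)|-\delta/2$, and shrink $V$ so that $|c_s|\le\gamma+\delta$ on $V$. Extract a finite cover $V_j$, with constants $\gamma_j$.

For an interval $I$ with distinct rational end points, let $\Omega_{j,I}$ be the event that $I\subset[0,\tau]$, that $z^{lin}_t\in V_j$ on $I$, and that $\gamma_j\ge\Gamma-\delta$. Since $\tau>0$ and $z^{lin}$ is continuous, these countably many events cover $\{\Gamma>\delta\}$. They do not depend on $\eps$. By \eqref{eq:conv}, on $\Omega_{j,I}$ also $z_t\in V_j$ on $I$, except on an event of vanishing probability. As $y^{lin}$ is deterministic, Lemma~\ref{le:low} gives $\PP(\Omega_{j,I}\cap\{J_\eps<(\Gamma-\delta)\omega_\eps\})\to0$. The claim follows.

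(ii) By (i) and Theorem~\ref{th:suff}, only the upper bound is needed. Here $y-y^{lin}=e_1$. Let $\sigma$ be as in the proof of Theorem~\ref{th:suff}, so that $\{\sigma\le\tau\}$ is negligible. Choose $\F_{t_k}$-measurable unit vectors $\mathbf n_k$ such that $c_s(z_{t_k})=|c_s(z_{t_k})|\mathbf n_k^\top$ if $t_k\le\sigma$, and set
\[
G_k(t)=\int_{t_k}^t\frac{(t-s)^{r-1}}{(r-1)!}\,\mathbf n_k^\top d\W_s,\qquad t\in[t_k,t_{k+1}].
\]
Up to $\sigma$ we have $|D_t|\le C\rho^2/\eps$ and $|c_s(z_t)-c_s(z_{t_k})|\le C\rho$. By \eqref{eq:voc} and Lemma~\ref{le:mart}, outside a negligible event,
\begin{equation}\label{eq:e1}
e_1(t)=\pi_k(t)+|c_s(z_{t_k})|G_k(t)+O(\eps^{r-1}\rho^2)
\end{equation}
for $t\le\tau$. The remainder is $o(\omega_\eps)$. Moreover, $|c_s(z_{t_k})|\le\Gamma+o(1)$ by \eqref{eq:rate}.

The law of $G(s)=\eps^{1/2-r}G_k(t_k+\eps s)$, $s\in[0,1]$, does not depend on $k$ or $\eps$. It is that of a continuous centred Gaussian process with maximal variance $\kappa_r^2$. The Borell--TIS inequality \cite[Theorem 2.1.1]{AT} states that $\E\max|G|<\infty$ and
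\[
\PP(\max|G|>\E\max|G|+\xi)\le e^{-\xi^2/(2\kappa_r^2)},\qquad\xi>0.
\]
Fix $\delta>0$ and take $\xi=(1+\delta/2)\kappa_r\sqrt{2\lambda}$. The right side is then $o(\eps)$. Hence, with probability tending to one, $|G_k(t)|\le(1+\delta)\omega_\eps$ on all the sampling intervals with $t_k\le T$. By \eqref{eq:e1},
\begin{equation}\label{eq:up}
|e_1(t)|\le(1+\delta)\Gamma\omega_\eps+o(\omega_\eps)
\end{equation}
for $t\in[t_k+\eps/\lambda,t_{k+1}]$, $t\le\tau$, and so at all sampling times up to $\tau$.

It remains to consider $t\in[t_k,t_k+\eps/\lambda]$. Since $0\le\vartheta\le1$,
\[
|\pi_k(t)|\le|e_1(t_k)|+C\eps^{r-1}E_k/\lambda\le|e_1(t_k)|+C\eps^{r-1/2}.
\]
By \eqref{eq:kernel} and \eqref{eq:exp}, with $\theta=\eps/\lambda$ and $\xi=2\sqrt\lambda$, we have $|G_k(t)|\le2\eps^{r-1/2}$ on this interval, except with probability $2\eps^2$ for each $k$. As $\eps^{r-1/2}=o(\omega_\eps)$, the bound \eqref{eq:up} holds for all $t\le\tau$ with probability tending to one. Since $\Gamma$ is bounded and $\delta$ is arbitrary, (ii) follows.
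\end{proof}

\section{The Control Input in the Diffusion}\label{sec:diff}
We return to the general system \eqref{eq:sys} and show that \eqref{eq:NC} is necessary. Cancelling the noise accurately takes a large control energy. Where $m\neq0$, however, a control which keeps the state in a bounded set has bounded expected energy.

\subsection{Characterisation of solvability}
We prove necessity under a requirement which is weaker than Problem~\ref{pb}. It allows all causal controls and asks for the convergence of the output only.

\begin{definition}\label{df:rep}
(Reproducible Signal) A smooth deterministic signal $y_R$ is \emph{reproducible from $x_0$} if the following holds. For every closed ball $K$ centred at $x_0$ and every $\delta\in(0,1)$ there is $T\in(0,\delta)$ such that, for every integer $j\ge1$, some causal control gives probability at least $1-\delta T$ to the event
\[
\Omega_j=\Big\{\tau_K\ge T,\ \int_0^T|y_t-y_R(t)|^2dt\le\frac1j\Big\}.
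\]
\end{definition}

The next lemma quantifies the energy needed for a given accuracy.

\begin{lemma}\label{le:trade}
Let $y_R$ be deterministic, with $y_R^{(r-1)}$ Lipschitz on $[0,T]$. Suppose that, up to $T\wedge\tau_K$, the output is $r-1$ times continuously differentiable and
\[
d(y-y_R)^{(r-1)}=\beta_tdt+c_s(x_t)d\W_t,
\]
where $0<c_-\le|c_s|\le c_+$ on $K$. Let $\E\int_0^{T\wedge\tau_K}\beta_t^2dt\le\mathcal E$, with $\mathcal E\ge1$. There are $\delta_0,c>0$, depending only on $r$ and $c_\pm$, such that
\[
\E\Big[1_{\Omega_0}\int_0^T|y_t-y_R(t)|^2dt\Big]\ge c\,T\Big(\frac T{\mathcal E}\Big)^{2r-1}
\]
for every event $\Omega_0\subset\{\tau_K\ge T\}$ with $\PP(\Omega_0)\ge1-\delta_0$.
\end{lemma}
\begin{proof}
Fix a smooth $\varphi$, supported in $(0,1)$, with $\int\varphi^2=1$. For $0<\theta\le T/2$ and $t\in[0,T-\theta]$ set
\begin{align*}
I_t&=\int_0^{T\wedge\tau_K}\varphi\Big(\frac{s-t}\theta\Big)\beta_s\,ds,\\
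N_t&=\int_0^{T\wedge\tau_K}\varphi\Big(\frac{s-t}\theta\Big)c_s(x_s)\,d\W_s.
\end{align*}
On $\Omega_0$, integrating by parts $r$ times gives
\[
I_t+N_t=(-\theta)^{-r}\int_0^T\varphi^{(r)}\Big(\frac{s-t}\theta\Big)(y_s-y_R(s))ds.
\]
By the Cauchy--Schwarz inequality, on $\Omega_0$,
\begin{equation}\label{eq:cs}
\int_0^{T-\theta}(I_t+N_t)^2dt\le C\theta^{2-2r}\int_0^T|y_t-y_R(t)|^2dt.
\end{equation}
In the same way, $\E\int_0^{T-\theta}I_t^2dt\le\theta^2\mathcal E$. Moreover, $\E N_t^2\ge c_-^2\theta(1-\delta_0)$ and $\E N_t^4\le Cc_+^4\theta^2$. Hence, for small $\delta_0$,
\[
\E[1_{\Omega_0}N_t^2]\ge c_-^2\theta(1-\delta_0)-Cc_+^2\theta\sqrt{\delta_0}\ge c_-^2\theta/2.
\]
Since $(I_t+N_t)^2\ge N_t^2/2-I_t^2$, the left side of \eqref{eq:cs}, multiplied by $1_{\Omega_0}$, has expectation at least $c_-^2\theta T/8-\theta^2\mathcal E$. For $\theta=\min\{1/2,c_-^2/16\}\,T/\mathcal E$ this is at least $c_-^2\theta T/16$, and the claim follows.
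\end{proof}

\begin{theorem}\label{th:iff}
Let \eqref{eq:sys} have stochastic relative degree $r$ at $\bar x$. The following are equivalent.
\begin{enumerate}
\item[(i)] The system is noise compatible at $\bar x$.
\item[(ii)] Problem~\ref{pb} is solvable.
\item[(iii)] For every $x_0$ near $\bar x$ and every $v\in\R$, the signal
\begin{equation}\label{eq:poly}
y_R(t)=\sum_{i=1}^r\phi_i(x_0)\frac{t^{i-1}}{(i-1)!}+v\,\frac{t^r}{r!}
\end{equation}
is reproducible from $x_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) is Theorem~\ref{th:suff}.

(ii)$\Rightarrow$(iii). For constant $v$, the output $y^{lin}$ is the signal \eqref{eq:poly}. Given $K$ and $\delta$, take a closed ball centred at $\Phi(x_0)$ in the interior of $\Phi(K\cap U)$. By \eqref{eq:exp}, the process $z^{lin}$ leaves this ball before $T$ with probability $o(T)$ as $T\to0$. Choose $T<\delta$ so that this probability is at most $\delta T/2$. By \eqref{eq:conv}, for each $j$ we have $\PP(\Omega_j)\ge1-\delta T$ if $\eps$ is small.

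(iii)$\Rightarrow$(i). Let $U$ be an open neighbourhood of $\bar x$ on which (ND), (CD) and (iii) hold.

\emph{Step 1: $a=0$ and $b_s=0$ on $U$.} Suppose that this fails at $x_0\in U$. Then $m(x_0)\ne0$. Choose $\gamma\in\{-1,1\}$ with $\gamma a(x_0)\ge0$. On a small closed ball $K\subset U$ centred at $x_0$ we have $m\ne0$ and $\gamma a+|b_s|^2/2>0$. Hence there is $C_1$ such that
\begin{equation}\label{eq:oneside}
\gamma(c_d+bu+au^2)+\tfrac12|c_s+b_su|^2\ge-C_1
\end{equation}
on $K$, for all $u\in\R$. Take $v=-\gamma(C_1+1)$ in \eqref{eq:poly}. For $t\le1$ let $X_t$ be the process $\zeta_r-y_R^{(r-1)}$ stopped at $\tau_K$, and let $Q_t=\exp(\gamma X_t)$. Then $Q_0=1$ and $0<Q_-\le Q_t\le Q_+$, with constants that do not depend on the control.

Fix $\delta$, and take $T$ and the controls of Definition~\ref{df:rep}. The dependence of $X$ and $Q$ on $j$ is left implicit. By \eqref{eq:chain} and \eqref{eq:oneside}, the drift of $Q$ is at least $Q_-$ before $\tau_K$. Since $Q$ is bounded,
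\begin{equation}\label{eq:sub}
\E Q_t-1\ge Q_-\E[t\wedge\tau_K]\ge Q_-(1-\delta)t,\qquad t\le T.
\end{equation}
We claim that
\begin{equation}\label{eq:L1}
\lim_{j\to\infty}\E\Big[1_{\Omega_j}\int_0^T|X_t|dt\Big]=0.
\end{equation}
By Lemma~\ref{le:energy}, the total variation of the drift part of $X$ and the quadratic variation of $X$ have expectations bounded uniformly in $j$. Therefore, for $0<s<\theta<T$,
\[
\E\int_0^{T-\theta}|X_{t+s}-X_t|dt\le C\sqrt\theta.
\]
Let $\varphi$ be a smooth probability density supported in $(0,\theta)$. On $\Omega_j$, for $t\le T-\theta$, integration by parts gives
\[
\Big|\int\varphi(s)X_{t+s}ds\Big|=\Big|\int\varphi^{(r-1)}(s)(y-y_R)(t+s)ds\Big|\le\frac{C_\varphi}{\sqrt j}.
\]
As $X$ is bounded, the upper limit in \eqref{eq:L1} is at most $C\sqrt\theta$. Letting $\theta\to0$ proves \eqref{eq:L1}.

Now integrate \eqref{eq:sub} over $[0,T]$. Use $Q_t-1\le Q_+|X_t|$ on $\Omega_j$, and $Q_t-1\le Q_+$ on its complement, which has probability at most $\delta T$. As $j\to\infty$ we obtain $Q_-(1-\delta)T^2/2\le Q_+\delta T^2$. This is false for small $\delta$.

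\emph{Step 2: $|c_s||m|=0$ on $U$.} Suppose that neither $c_s$ nor $m$ vanishes on a closed ball $K\subset U$, with centre $x_0$. By Step 1, Lemma~\ref{le:trade} applies with $\beta=c_d+bu-v$. By Lemma~\ref{le:energy}, one constant $\mathcal E$ serves for all causal controls. For $\delta\le\delta_0$, taking $\Omega_0=\Omega_j$ gives $1/j\ge cT(T/\mathcal E)^{2r-1}$ for all $j$, which is impossible.
\end{proof}

\begin{remark}
The necessity is local. It concerns controls which keep the state near $x_0$ up to a short time $T$, with a probability of failure $o(T)$. It says nothing about controls which achieve convergence at fixed times by means of large excursions of the state.
\end{remark}

Theorem~\ref{th:iff} assumes that the stochastic relative degree exists. In particular it assumes (ND), which is introduced in \cite{MS} to avoid derivatives of the white noise. This assumption is itself necessary, outside a nowhere dense set.

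\begin{proposition}
Suppose that from every point of an open set $U$ two signals with different Taylor series at $t=0$ are reproducible. Then \eqref{eq:sys} has a stochastic relative degree at every point of an open dense subset of $U$.
\end{proposition}
\begin{proof}
The set of such points is open. Let $V\subset U$ be open and nonempty, and let $\Theta_i=(\partial\phi_i\,l,\partial\phi_i\,m,\mathcal A\phi_i,\mathcal G\phi_i)$.

Suppose that all the $\Theta_i$ vanish on $V$, and let $K\subset V$ be a closed ball with centre $x_0$. For every control, $y^{(i)}_t=\phi_{i+1}(x_t)$ up to $\tau_K$. Thus $|y_t-\sum_{i<k}\phi_{i+1}(x_0)t^i/i!|\le C_kt^k$ for all $k$ and $t\le\tau_K$. A reproducible signal is a limit in $L^2(0,T)$ of such paths, so it satisfies the same bounds. Its Taylor series is then determined by $x_0$, contrary to the hypothesis.

Hence there is a least $r$ such that $\Theta_r\not\equiv0$ on $V$. If the last three entries of $\Theta_r$ vanished on $V$, then $\partial\phi_r\,l$ would be nonzero on some closed ball in $V$. Lemma~\ref{le:trade}, with the bounded drift $\beta=\phi_{r+1}-y_R^{(r)}$, would show that no signal is reproducible from its centre. Therefore (RD) holds at a point of $V$, where the stochastic relative degree is $r$.
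\end{proof}

\subsection{Accuracy under weak control-dependent noise}
When the third identity in \eqref{eq:NC} is violated by a small term, a good accuracy is still possible. Consider
\begin{equation}\label{eq:mu}
\begin{aligned}
d\zeta&=A\zeta\,dt+B\big[(c_d+bu)dt+c_s\,d\W_t\big],\\
d\eta&=(p_d+\mu q_du+\mu^2q_au^2)dt+(p_s+\mu q_su)d\W_t,
\end{aligned}
\end{equation}
with $\mu>0$ and smooth coefficients which do not depend on $\mu$. Let $v$ be independent of $\eta$, so that $y^{lin}$ is deterministic. Given $K$, $T$ and $\delta$, let $J^*(\mu)$ be the infimum of the numbers $J$ for which some causal control achieves
\[
\PP\Big(\tau_K\ge T,\ \sup_{t\le T}|y_t-y^{lin}_t|\le J\Big)\ge1-\delta.
\]

\begin{theorem}\label{th:floor}
Suppose that $b$, $c_s$ and $q_s$ in \eqref{eq:mu} are nonzero at $z_0$. Fix, in this order, a closed ball $K$ centred at $z_0$, $\delta>0$ and $T>0$, each sufficiently small. Then there are $c,C>0$ such that, for all small $\mu$,
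\[
c\,\mu^{2r-1}\le J^*(\mu)\le C\mu^{2r-1}\big(\log(1/\mu)\big)^{r(2r+1)}.
\]
The upper bound is achieved by \eqref{eq:u}, with $\eps$ defined by $\mu=\sqrt\eps/\lambda^{r+1}$.
\end{theorem}
\begin{proof}
Choose $K$ so that $b$ and $c_s$ have no zeros in $K$ and $|q_s|^2+2(\eta-\eta_0)^\top q_a>0$ on $K$. The last expression is the leading coefficient of the drift of $|\eta-\eta_0|^2$, seen as a quadratic polynomial in $\mu u$. This drift is therefore at least $c\mu^2u^2-C$. As in Lemma~\ref{le:energy}, it follows that $\E\int_0^{1\wedge\tau_K}u_t^2dt\le C\mu^{-2}$. For $\delta\le\delta_0$ and $T\le1$, Lemma~\ref{le:trade} with $\mathcal E=C\mu^{-2}$ gives $J^*(\mu)^2\ge c(T\mu^2)^{2r-1}$.

For the upper bound, note that $\mu=\eps/\rho$. Define $\sigma$ as in the proof of Lemma~\ref{le:key}, with $\nu=1$. Step 1 of that proof does not use the equation of $\eta$. It gives \eqref{eq:ei} and $\mu|u_t|\le C$ up to $\sigma$. Thus $\eta_{t\wedge\sigma}$ has coefficients bounded uniformly in $\mu$, which is all that Step 3 needs from Step 2. Hence $\sigma=\tau_K\wedge\eps^{-1}$ outside a negligible event.

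Moreover, $|\zeta_{T\wedge\sigma}-\zeta_0|\le CT+\rho$ and $\E|\eta_{T\wedge\sigma}-\eta_0|^2\le CT$, with $C$ independent of $T\le1$. By Chebyshev's inequality, for small $T$ we have $\PP(\sigma<T)\le CT+o(1)$ as $\mu\to0$, which is eventually less than $\delta$. On $\{\sigma\ge T\}$, by \eqref{eq:ei}, the output error is at most
\[
C\lambda\eps^{r-1/2}=C\mu^{2r-1}\lambda^{r(2r+1)}.
\]
Finally, $\lambda\le2\log(1/\mu)$ because $\mu\le\sqrt\eps$.
\end{proof}

\section{Output Tracking}\label{sec:track}
The tracking result \cite[Corollary 1]{MS} holds in the limit $\eps\to0$. Since the deviation under \eqref{eq:u} does not accumulate, we can give an estimate for positive $\eps$ over long horizons. Let $y_R$ and its first $r$ derivatives be continuous and bounded, and set
\begin{equation}\label{eq:v}
v(t,\zeta)=y_R^{(r)}(t)-\sum_{i=1}^rd_{i-1}\big(\zeta_i-y_R^{(i-1)}(t)\big),
\end{equation}
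where $s^r+d_{r-1}s^{r-1}+\dots+d_0$ is a Hurwitz polynomial.

\begin{corollary}
Let \eqref{eq:sys} be noise compatible at $\bar x$ and apply \eqref{eq:u} with \eqref{eq:v}. Let $K\subset\Phi(U)$ be compact, $z_0\in K$ and $\nu>0$. Outside a negligible event,
\[
|y_t-y_R(t)|\le Ce^{-ct}+C\eps^{r-1/2}\log(1/\eps)
\]
for all $t\le\tau_K\wedge\eps^{-\nu}$. If $r=n$ and the closure of $\{\chi_t:t\ge0\}$ lies in the interior of $K$, then $\tau_K\ge\eps^{-\nu}$ outside a negligible event.
\end{corollary}
\begin{proof}
The difference $\chi_1-y_R$ solves a homogeneous linear equation with Hurwitz characteristic polynomial, so it decays exponentially. Both claims now follow from \eqref{eq:ei}, since $\zeta=\chi+e$.
\end{proof}

For $r<n$ the exit time depends on the stability of the internal dynamics, on which we have made no assumption.

\section{Illustrative Example}\label{sec:ex}
We compare the two controllers on a system for which the errors can be computed. Let $d=1$ and
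\begin{gather*}
dx_1=x_2dt,\qquad dx_2=u\,dt+x_3d\W_t,\\
dx_3=(1+\mu u)d\W_t,\qquad y=x_1,
\end{gather*}
with initial state $(0,0,1)$ and $v=0$. Then $r=2$, $b=1$, $c_s=x_3$, $c_d=a=b_s=0$ and $y^{lin}=0$.

Let first $\mu=0$. As $|l|\ge1$, the hypotheses of \cite[Theorem 2]{MS} hold. The controller of \cite{MS} applies no input between samples. Let $\Delta_k=\W_{t_k}-\W_{t_{k-1}}$, $I_k=(\Delta_k^2-\eps)/2$ and $X_k=x_3(t_{k-1})$. During the $k$-th flow interval $x_2$ changes by $X_k\Delta_k+I_k$ and $x_3$ by $\Delta_k$. The pseudo-inverse estimate of \cite{MS} is thus $\Delta_k+X_kI_k/(1+X_k^2)$. The impulse subtracts $X_k$ times this estimate from $x_2$, and leaves the residual $I_k/(1+X_k^2)$. For $T=N\eps$ we obtain
\[
y_T=\sum_{k=1}^N\frac{(T-t_k)I_k}{1+X_k^2}+\sum_{k=1}^N\int_{t_{k-1}}^{t_k}(t_k-s)x_3(s)d\W_s.
\]
The second sum has mean square $O(\eps^2)$. The terms of the first are martingale differences and $\E I_k^2=\eps^2/2$. Therefore
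\[
\frac{\E y_T^2}{\eps}\to\frac12\int_0^T(T-t)^2\,\E\big[(1+x_3(t)^2)^{-2}\big]dt>0.
\]
Burkholder's inequality gives $\E y_T^4=O(\eps^2)$. By the Paley--Zygmund inequality, $|y_T|\ge c\sqrt\eps$ with probability bounded away from zero.

The normal form is global here, so we may let $K$ increase to $\R^3$ in Theorem~\ref{th:opt}. Under the control \eqref{eq:u},
\[
\frac{\sup_{t\le T}|y_t|}{\eps^{3/2}\sqrt{\log(1/\eps)}}\to\sqrt{\frac23}\,\max_{t\le T}|1+\W_t|
\]
in probability. With the same samples, the error is smaller by a factor of order $\eps\sqrt{\log(1/\eps)}$.

For $\mu>0$ we have $|c_s||m|=\mu|x_3|$. By Theorem~\ref{th:iff}, Problem~\ref{pb} is not solvable at any point. By Theorem~\ref{th:floor}, the best local accuracy is $\mu^3$ up to a logarithmic factor.

\section{Conclusions}\label{sec:concl}
For smooth single-input single-output systems with a stochastic relative degree, we have shown that local uniform practical feedback linearisation is possible exactly when the system is noise compatible. A dead-beat sampled-data controller then solves the problem. For external inputs which do not depend on the internal state, its output error has the smallest leading term among sampled-data controllers with the same ideal process. For the systems \eqref{eq:mu} we have also found, up to a logarithmic factor, the accuracy that remains possible when compatibility fails. Multivariable systems, noisy measurements and input constraints are not covered.

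\section*{Appendix}
\subsection{Increments of It\^o processes}
The following estimates are standard.

\begin{lemma}\label{le:mart}
Let $\beta>0$ be deterministic, possibly depending on $\eps$.
\begin{enumerate}
\item If $N_t=\int_0^tH_sd\W_s$ is real and $|H|\le\beta$, then for $s\ge0$ and $\theta,\xi>0$
\begin{equation}\label{eq:exp}
\PP\Big(\sup_{s\le t\le s+\theta}|N_t-N_s|\ge\beta\xi\sqrt\theta\Big)\le2e^{-\xi^2/2}.
\end{equation}
\item Let $X$ be an It\^o process with drift and diffusion coefficients bounded by $\beta$, and let $\nu>0$. Outside a negligible event, $|X_t-X_{t_k}|\le C\beta\lambda\sqrt\eps$ for all $t\in[t_k,t_{k+1}]$ and $t_k\le\eps^{-\nu}$. The constant and the bound on the probability depend only on $\nu$ and the dimension.
\item For a continuous semimartingale $N$ and an integer $j\ge0$,
\begin{equation}\label{eq:kernel}
\Big|\int_{t_k}^t\frac{(t-s)^j}{j!}dN_s\Big|\le(t-t_k)^j\!\sup_{t_k\le s\le t}\!|N_s-N_{t_k}|.
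\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
For $\gamma=\pm\xi/(\beta\sqrt\theta)$, the process $\exp(\gamma(N_t-N_s)-\gamma^2\beta^2(t-s)/2)$, $t\ge s$, is a positive supermartingale starting at one. The maximal inequality gives \eqref{eq:exp}. For the second claim, apply \eqref{eq:exp} with $\theta=\eps$ and $\xi=\lambda$ to each component and each interval. The total probability is $O(\eps^{-\nu-1}e^{-\lambda^2/2})$, and the drift contributes at most $\beta\eps$. The third claim is immediate for $j=0$ and follows by integration by parts for $j\ge1$.
\end{proof}

\subsection{Energy of causal controls}
\begin{lemma}\label{le:energy}
Suppose that $m$ has no zeros in a compact set $K$. There is $C$ such that $\E\int_0^{1\wedge\tau_K}u_t^2dt\le C$ for every $x_0\in K$ and every causal control of \eqref{eq:sys}.
\end{lemma}
\begin{proof}
The drift of $|x_t|^2$ is $2x^\top(f+gu)+|l+mu|^2$. On $K$ this is a quadratic polynomial in $u$ with bounded coefficients, whose leading coefficient $|m|^2$ is bounded away from zero. It is therefore at least $cu^2-C$. Let $\sigma_j$ be the minimum of $1\wedge\tau_K$ and the first time at which $\int_0^tu_s^2ds=j$. Taking expectations in It\^o's formula gives
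\[
c\,\E\int_0^{\sigma_j}u_t^2dt\le C+\max_K|x|^2.
\]
The claim follows by monotone convergence.
\end{proof}

\end{document}
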